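# A Short Proof of Convergence for the Adaptive Metropolis Adjusted Langevin Algorithm with a Truncated Drift

Claude

*Autonomous unpublished manuscript*

**Abstract** Atchadé (2006) proved a convergence rate, a strong law of large numbers and the convergence of the tuning parameters for an adaptive Metropolis-Hastings algorithm with bounded drift. We give a short, self-contained proof of that theorem. All three conclusions follow from one estimate, which says that a slowly varying process is almost uncorrelated with the current state of the chain. The estimate is proved by a one-step recursion. We use no mixingales, no Poisson equation, no martingale limit theorem and no ergodic theorem for Markov chains. The rate is obtained without the logarithmic factor of the original statement.

**Keywords** Adaptive Markov Chain Monte Carlo · Langevin algorithms · Drift conditions · Stochastic approximation

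**AMS Subject Classification** 65C05 · 65C40 · 60J22 · 62L20

## 1 Introduction

The efficiency of a Markov Chain Monte Carlo (MCMC) sampler depends on parameters that are hard to choose in advance. An adaptive sampler learns them from its own output. That output is then not a Markov chain, and its convergence requires a proof. Early results are due to Haario et al. (2001), Atchadé and Rosenthal (2005), Andrieu and Moulines (2006) and Roberts and Rosenthal (2007).

Atchadé (2006) proposed an adaptive version of the truncated Langevin algorithm of Roberts and Tweedie (1996); see also Marshall and Roberts (2012). His main theorem gives a rate for the marginal law, a strong law of large numbers, and mean square convergence of the parameters. The proof adapts the drift estimate of Jarner and Hansen (2000) and deduces geometric ergodicity from Baxendale (2005). It then compares the adaptive chain with a frozen one over a time window of logarithmic length, applies a strong law for mixingales, and treats the three parameters in turn.

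The shortest alternative we know goes through the Poisson equation. Hairer and Mattingly (2011) give an elementary passage from drift to geometric ergodicity, from which Carè et al. (2019) derive Lipschitz bounds on solutions of the Poisson equation. A martingale decomposition then gives the strong law; Laitinen and Vihola (2024) present this step simply for uniformly ergodic kernels. On this route the drift condition must still be verified, and the rate and the convergence of the parameters need further arguments. See Proposition 4 and Theorems 8 and 11 of Andrieu and Moulines (2006).

Our proof is simpler in three places.

1. One estimate, Theorem 4.1, gives all three conclusions. Its proof compares time $n+1$ with time $n$ and never forms a power of a kernel. The strong law follows because the empirical mean is itself a slowly varying process.
2. The drift condition follows from one bound on a directional derivative and a change of variable on a line. There is no need to parametrize the level sets of the target or to estimate the volume of their neighborhoods.
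3. A single quadratic inequality handles the three parameters together.

Several ingredients are borrowed. Tuning the weight to obtain a contraction in one step is the idea of Hairer and Mattingly (2011). Subtracting a minorizing measure from a kernel is classical (Nummelin, 1984; Kartashov, 1996). We subtract it at every point, even where the result is a signed measure. The Lipschitz families are those of Andrieu and Moulines (2006), and our inequality for them is of the type used by Doeblin and Fortet (1937). The drift function, and the two geometric facts that make it work, are as in Jarner and Hansen (2000). The strong law ends with Rajchman's subsequence of squares and the monotonicity argument of Etemadi (1981). A rate without the logarithm already appears, for a stopped process with monotone step sizes, in Proposition 4 of Andrieu and Moulines (2006); see also Andrieu and Atchadé (2007). Our contribution is the shorter proof.

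Section 2 states the theorem and two properties of the nonadaptive kernels. Section 3 gives an example concerning the state space. The key estimate is proved in Section 4, the theorem in Section 5, and the two kernel properties in Section 6.

## 2 The Adaptive Metropolis-Hastings Algorithm with Bounded Drift

Let $\pi$ be a positive probability density on $\mathbb R^d$, and write $\pi(f)=\int f(x)\pi(x)dx$. Let $D:\mathbb R^d\to\mathbb R^d$ be any bounded measurable function, for instance a truncation of $\nabla\log\pi$. We use $|\cdot|$ for Euclidean norms, including the Frobenius norm, and $B(x,R)$ for closed balls. The letter $C$ denotes a finite constant that may change from line to line. It never depends on the state, the parameter or the time.

Fix $0<\varepsilon_1<A_1<\infty$ and $\varepsilon_2>0$. The parameter $\theta=(\mu,\Gamma,\sigma)$ ranges over the compact convex set

$$\Theta=B(0,A_1)\times\{\Gamma\text{ symmetric positive semidefinite}:|\Gamma|\le A_1\}\times[\varepsilon_1,A_1].$$

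Put $\Lambda=\Gamma+\varepsilon_2I_d$, and let $q_\theta(x,\cdot)$ be the density of $\mathcal N\big(x+\frac{\sigma^2}{2}\Lambda D(x),\sigma^2\Lambda\big)$. The acceptance probability is

$$\alpha_\theta(x,y)=1\wedge\frac{\pi(y)q_\theta(y,x)}{\pi(x)q_\theta(x,y)}.$$

With $r_x(z)=\pi(x+z)/\pi(x)$, accepted increments from $x$ have the subprobability density

$$k_\theta(x,z)=\min\{q_\theta(x,x+z),\ r_x(z)q_\theta(x+z,x)\}.\tag{2.1}$$

The Metropolis-Hastings kernel and the mean acceptance probability at $x$ are

$$P_\theta f(x)=f(x)+\int\big(f(x+z)-f(x)\big)k_\theta(x,z)\,dz,\qquad a_\theta(x)=\int k_\theta(x,z)\,dz.\tag{2.2}$$

Neither depends on $\mu$. Since $\pi(x)k_\theta(x,y-x)$ is symmetric in $(x,y)$, we have $\pi P_\theta=\pi$.

### 2.1 The Algorithm

Fix positive step sizes $(\gamma_n)$ and a target acceptance rate $\bar\tau$. Let $p$ be the nearest-point projection onto $\Theta$. It acts separately on the three factors and is $1$-Lipschitz on each. Define

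$$\psi_\theta(x)=\big(x-\mu,\ (x-\mu)(x-\mu)^{\mathsf T}-\Gamma\big).$$

**Algorithm 2.1** (Atchadé, 2006) Start from fixed $X_0\in\mathbb R^d$ and $\theta_0\in\Theta$. Given $X_n$ and $\theta_n=(\mu_n,\Gamma_n,\sigma_n)$:

1. Draw $Y_{n+1}$ from $q_{\theta_n}(X_n,\cdot)$.
2. Let $X_{n+1}=Y_{n+1}$ with probability $\alpha_{\theta_n}(X_n,Y_{n+1})$, and $X_{n+1}=X_n$ otherwise.
3. Let

$$\theta_{n+1}=p(\theta_n+\gamma_nH_{n+1}),\qquad H_{n+1}=\big(\psi_{\theta_n}(X_{n+1}),\ \alpha_{\theta_n}(X_n,Y_{n+1})-\bar\tau\big).\tag{2.3}$$

We write $\Lambda_n=\Gamma_n+\varepsilon_2I_d$, and $\mathcal F_n$ for the $\sigma$-field generated by the $X_i,Y_i,\theta_i$ with $i\le n$.

### 2.2 Ergodicity of the Algorithm

The assumptions are those of Atchadé (2006). Write $\hat x=x/|x|$.

**Assumption A1** *The density $\pi$ is positive and continuously differentiable, and*

$$\lim_{|x|\to\infty}\hat x\cdot\nabla\log\pi(x)=-\infty,\qquad\limsup_{|x|\to\infty}\hat x\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0.$$

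Integrating the first condition along rays gives $\pi(x)\le Ce^{-|x|}$. We may therefore define $V_\beta=(\sup\pi/\pi)^\beta\ge1$ for $0<\beta<1$. The function $V=V_{1/4}$ satisfies

$$1+|x|^2\le CV(x),\qquad\pi(V)<\infty.\tag{2.4}$$

Let $\mu_\pi$ and $\Sigma_\pi$ be the mean and covariance matrix of $\pi$, and let $\Lambda_\pi=\Sigma_\pi+\varepsilon_2I_d$.

**Assumption A2**

(i) *$|\mu_\pi|\le A_1$ and $|\Sigma_\pi|\le A_1$.*

(ii) *Let $\tau(\sigma)=\pi(a_{(\mu_\pi,\Sigma_\pi,\sigma)})$. For some $\delta>0$ and $\sigma_{opt}\in[\varepsilon_1,A_1]$ we have $\tau(\sigma_{opt})=\bar\tau$ and*

$$(\sigma-\sigma_{opt})(\tau(\sigma)-\bar\tau)\le-\delta|\sigma-\sigma_{opt}|^2,\qquad\sigma\in[\varepsilon_1,A_1].$$

**Assumption A3** *$\sum\gamma_n=\infty$, and $\gamma_n=O(n^{-\lambda})$ for some $\lambda\in(1/2,1]$.*

**Theorem 2.1** *Let $(X_n,\theta_n)$ be generated by Algorithm 2.1.*

(i) *Under (A1) and (A3),*

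$$\|\mathcal L(X_n)-\pi\|_V:=\sup_{|f|\le V}|\mathbb Ef(X_n)-\pi(f)|=O(n^{-\lambda}),\tag{2.5}$$

*and every measurable $f$ with $|f|\le V$ satisfies*

$$\frac1n\sum_{i=0}^{n-1}f(X_i)\longrightarrow\pi(f)\quad\text{almost surely}.\tag{2.6}$$

(ii) *Under (A1)–(A3), $\mathbb E|\mu_n-\mu_\pi|^2$, $\mathbb E|\Lambda_n-\Lambda_\pi|^2$ and $\mathbb E|\sigma_n-\sigma_{opt}|^2$ tend to $0$.*

*Proof:* See Section 5. ■

**Remark 2.1**

1. The original bound is $O(n^{-\lambda}\log(n+1))$. For $\lambda=1$, (2.5) gives the order $1/n$ that Atchadé suspected.
2. The original statement prints $V=c\pi^{1/4}$. The requirement $V\ge1$ and Proposition 2.1 of that paper show that $c\pi^{-1/4}$ is meant. The value of $c$ is immaterial. The inequality in (A2)(ii) is printed there as strict, which is impossible at $\sigma_{opt}$, so we assume only the weak form.
3. The original paper introduces the state space as an open subset of $\mathbb R^d$, but its proof uses (A1) on the whole space, as in Jarner and Hansen (2000). We do the same. Section 3 shows that the theorem is false for arbitrary open sets.

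### 2.3 Two Properties of the Nonadaptive Kernels

**Proposition 2.1** *Assume (A1).*

(i) *For each $\beta\in(0,1)$ there are $\kappa\in(0,1)$ and $b<\infty$ such that $P_\theta V_\beta\le\kappa V_\beta+b$ for all $\theta\in\Theta$.*

(ii) *Let $\nu$ be the uniform distribution on $B(0,1)$. For each bounded set $J$ there is $\varepsilon\in(0,1]$ such that $P_\theta(x,\cdot)\ge\varepsilon\nu$ for all $x\in J$ and $\theta\in\Theta$.*

*Proof:* See Section 6.1. ■

**Proposition 2.2** *Assume (A1). For all $\theta,\theta'\in\Theta$, and uniformly over measurable $f$ with $|f|\le V$,*

$$|P_\theta f-P_{\theta'}f|\le C|\theta-\theta'|V,\qquad|a_\theta-a_{\theta'}|\le C|\theta-\theta'|.$$

*Proof:* See Section 6.2. ■

## 3 An Example

This section justifies Remark 2.1(3) and is not used later. On $\mathcal X=\mathbb R\setminus\mathbb Z$, let $\pi(x)=c_je^{-x^2}$ for $j<x<j+1$, with $c_j$ chosen so that this interval has mass proportional to $(1+|j|)^{-5/4}$. The density is positive and smooth on $\mathcal X$, and both conditions at infinity in (A1) hold there. It is at most $C(1+|j|)^{-1/4}$ on $(j,j+1)$, so $V\ge1$ is well defined. Proposals lie in $\mathcal X$ almost surely.

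The proposed increments have uniformly bounded first moments, so $\mathbb E|X_n|\le Cn$ and $\Pr(|X_n|>n^2)\le C/n$. But $\pi(\{|x|>n^2\})$ is of order $n^{-1/2}$. Hence $\|\mathcal L(X_n)-\pi\|_V$ is at least of order $n^{-1/2}$, and (2.5) fails even with a logarithmic factor.

## 4 A Decorrelation Result for Adaptive Chains

In this section $(P_\theta)_{\theta\in\Theta}$ is any jointly measurable family of Markov kernels, indexed by a subset of a Euclidean space. We fix a probability measure $\pi$, a measurable function $V\ge1$ and a number $\lambda>0$. The process $(X_n,\theta_n)$ is adapted to $(\mathcal F_n)$, and the law of $X_{n+1}$ given $\mathcal F_n$ is $P_{\theta_n}(X_n,\cdot)$.

Write $\|Z\|_3=(\mathbb E|Z|^3)^{1/3}$. Call an adapted process $(Z_n)$ *slow* if

$$\sup_n\|Z_n\|_3<\infty\qquad\text{and}\qquad\|Z_{n+1}-Z_n\|_3=O(n^{-\lambda}).$$

A jointly measurable family $F=(F_\theta)$ of real functions is *$V$-Lipschitz with constant $C$* if, for all $\theta,\theta'$,

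$$|F_\theta|\le CV\qquad\text{and}\qquad|F_\theta-F_{\theta'}|\le C|\theta-\theta'|V.$$

A bar over a function denotes centering: $\bar f=f-\pi(f)$.

**Assumption B1** *$\pi(V)<\infty$, and $\pi P_\theta=\pi$ for all $\theta$.*

**Assumption B2** *There are $\kappa\in(0,1)$ and $b<\infty$ with $P_\theta V\le\kappa V+b$ for all $\theta$. There is a probability measure $\nu$ with $\nu(V)<\infty$ such that, for each $R<\infty$, some $\varepsilon\in(0,1]$ satisfies $P_\theta(x,\cdot)\ge\varepsilon\nu$ for all $\theta$ and all $x$ with $V(x)\le R$.*

**Assumption B3** *$|P_\theta f-P_{\theta'}f|\le C|\theta-\theta'|V$ for all $\theta,\theta'$ and all $|f|\le V$.*

**Assumption B4** *The process $(\theta_n)$ is slow, and $\sup_n\|V(X_n)\|_3<\infty$.*

**Theorem 4.1** *Assume (B1)–(B4), and let $(Z_n)$ be a real slow process. Then*

$$\mathbb E\big[Z_n\bar F_{\theta_n}(X_n)\big]=O(n^{-\lambda}),\tag{4.1}$$

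*uniformly over the $V$-Lipschitz families $F$ with a given constant.*

*Proof:* By scaling, we may take the constant to be $1$.

*Step 1: a contraction on functions.* Enlarge $b$ so that $\nu(V)\le b$, and fix $\kappa'\in(\kappa,1)$. Let $\varepsilon$ be given by (B2) for the set $J=\{(\kappa'-\kappa)V\le5b\}$. Define

$$M=2b/\varepsilon,\qquad W=V+M,\qquad K_\theta f=P_\theta f-\varepsilon\nu(f).$$

Then $P_\theta W\le\kappa V+M+b$ and $2b\le\varepsilon\nu(W)\le3b$. For $x\in J$ the measure $K_\theta(x,\cdot)$ is nonnegative. So if $|f|\le W$,

$$\begin{aligned}|K_\theta f|&\le P_\theta W-\varepsilon\nu(W)\le\kappa V+M-b&&\text{on }J,\\ |K_\theta f|&\le P_\theta W+\varepsilon\nu(W)\le\kappa V+M+4b\le\kappa'V+M-b&&\text{off }J.\end{aligned}$$

Since $M-b=(1-\varepsilon/2)M$, the number $\rho=\max(\kappa',1-\varepsilon/2)<1$ satisfies

$$|f|\le W\quad\Longrightarrow\quad|K_\theta f|\le\rho W.\tag{4.2}$$

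*Step 2: a contraction on families.* As $V\le W\le(1+M)V$, (B3) holds with $W$ in place of $V$ and some constant $C_1$. Choose $L\ge1$ so large that $\rho'=\rho+C_1/L<1$. Let $\mathcal G$ be the set of jointly measurable families with

$$|F_\theta|\le W,\qquad|F_\theta-F_{\theta'}|\le L|\theta-\theta'|W.$$

It contains every $V$-Lipschitz family with constant $1$. For $F\in\mathcal G$, (4.2) gives $|K_\theta F_\theta|\le\rho W$ and

$$|K_\theta F_\theta-K_{\theta'}F_{\theta'}|\le|K_\theta(F_\theta-F_{\theta'})|+|(P_\theta-P_{\theta'})F_{\theta'}|\le(\rho L+C_1)|\theta-\theta'|W.$$

Hence the family $(K_\theta F_\theta/\rho')$ also belongs to $\mathcal G$.

*Step 3: the recursion.* Let

$$\Delta_n=\sup_{F\in\mathcal G}\big|\mathbb E[Z_n\bar F_{\theta_n}(X_n)]\big|.$$

Since $\pi(W)<\infty$, the families $\bar F$ with $F\in\mathcal G$ are $V$-Lipschitz with a common constant. Thus $\Delta_n<\infty$, and

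$$\big|Z_{n+1}\bar F_{\theta_{n+1}}(X_{n+1})-Z_n\bar F_{\theta_n}(X_{n+1})\big|\le C\big(|Z_{n+1}-Z_n|+|Z_n||\theta_{n+1}-\theta_n|\big)V(X_{n+1}).$$

The right side has expectation $O(n^{-\lambda})$, by Hölder's inequality, (B4) and the slowness of $(Z_n)$.

The functions $K_\theta F_\theta$ and $P_\theta F_\theta$ differ by a constant, and $\pi P_\theta=\pi$. Therefore $P_\theta\bar F_\theta=\overline{K_\theta F_\theta}$. Conditioning on $\mathcal F_n$ and using Step 2,

$$\big|\mathbb E[Z_n\bar F_{\theta_n}(X_{n+1})]\big|=\big|\mathbb E\big[Z_n\overline{K_{\theta_n}F_{\theta_n}}(X_n)\big]\big|\le\rho'\Delta_n.$$

Adding the two estimates gives

$$\Delta_{n+1}\le\rho'\Delta_n+Cn^{-\lambda},\qquad n\ge1.\tag{4.3}$$

So $t_n=n^\lambda\Delta_n$ satisfies $t_{n+1}\le(1+1/n)^\lambda(\rho't_n+C)$. The coefficient of $t_n$ tends to $\rho'<1$, and hence $(t_n)$ is bounded. ■

## 5 Proof of Theorem 2.1

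Assume (A1) and (A3). By (2.4), the sublevel sets of $V$ are bounded. Conditions (B1)–(B3) thus follow from Section 2, by way of Propositions 2.1 and 2.2.

Proposition 2.1(i) with $\beta=3/4$ gives $\mathbb EV(X_{n+1})^3\le\kappa\,\mathbb EV(X_n)^3+b$, so $\sup_n\|V(X_n)\|_3<\infty$. By (2.3) and (2.4),

$$|H_{n+1}|\le CV(X_{n+1}),\qquad|\theta_{n+1}-\theta_n|\le\gamma_n|H_{n+1}|.\tag{5.1}$$

As $\Theta$ is bounded, $(\theta_n)$ is slow. This proves (B4), and Theorem 4.1 applies.

### 5.1 Proof of Theorem 2.1 (i)

Taking $Z_n=1$ and $F_\theta=f$ in (4.1) gives (2.5).

For (2.6), we treat positive and negative parts separately and assume $0\le f\le V$. Let $S_n=\sum_{i<n}\bar f(X_i)$ and $Z_n=S_n/n$, with $Z_0=0$. This process is bounded in $L^3$ by Minkowski's inequality. It is slow because

$$Z_{n+1}-Z_n=\frac{\bar f(X_n)-Z_n}{n+1}.$$

By (4.1), and since $\lambda\le1$,

$$\mathbb ES_{n+1}^2-\mathbb ES_n^2=2n\,\mathbb E[Z_n\bar f(X_n)]+\mathbb E\bar f(X_n)^2=O(n^{1-\lambda}).$$

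Summing gives $\mathbb EZ_n^2=O(n^{-\lambda})$. As $2\lambda>1$, we have $\mathbb E\sum_jZ_{j^2}^2<\infty$, so $Z_{j^2}\to0$ almost surely.

Let $T_n=Z_n+\pi(f)$ be the average in (2.6). Since $f\ge0$,

$$\frac{j^2}{(j+1)^2}T_{j^2}\le T_n\le\frac{(j+1)^2}{j^2}T_{(j+1)^2}\qquad\text{for }j^2\le n\le(j+1)^2.$$

Hence $T_n\to\pi(f)$ almost surely. ■

### 5.2 Proof of Theorem 2.1 (ii)

*The mean field.* We have $\mathbb E[H_{n+1}\mid\mathcal F_n]=G_{\theta_n}(X_n)$, where $G_\theta=(P_\theta\psi_\theta,\ a_\theta-\bar\tau)$. The coordinates of $\psi$ are $V$-Lipschitz by (2.4). So are those of $G$, by Proposition 2.2, the bound $P_\theta V\le CV$ and the identity

$$P_\theta\psi_\theta-P_{\theta'}\psi_{\theta'}=P_\theta(\psi_\theta-\psi_{\theta'})+(P_\theta-P_{\theta'})\psi_{\theta'}.$$

By invariance of $\pi$,

$$\pi(G_\theta)=\big(\mu_\pi-\mu,\ \ \Sigma_\pi-\Gamma+(\mu-\mu_\pi)(\mu-\mu_\pi)^{\mathsf T},\ \ \pi(a_\theta)-\bar\tau\big)=:(h_1,h_2,h_3).$$

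The point $\theta_*=(\mu_\pi,\Sigma_\pi,\sigma_{opt})$ lies in $\Theta$ by (A2). Write $\theta-\theta_*=(e_1,e_2,e_3)$. Then $|e_2|\le2A_1$. Also $|\pi(a_\theta)-\tau(\sigma)|\le C|e_2|$ by Proposition 2.2, since $a_\theta$ does not depend on $\mu$. With (A2)(ii), this gives, for some $C_2>0$,

$$\begin{aligned}\langle e_1,h_1\rangle&=-|e_1|^2,\\ \langle e_2,h_2\rangle&\le-|e_2|^2+2A_1|e_1|^2,\\ \langle e_3,h_3\rangle&\le-\delta|e_3|^2+C|e_2||e_3|\le-\tfrac\delta2|e_3|^2+C_2|e_2|^2.\end{aligned}$$

Take the weights $w_3=2/\delta$, $w_2=1+C_2w_3$ and $w_1=1+2A_1w_2$. Define the inner product $\langle e,h\rangle_w=\sum_iw_i\langle e_i,h_i\rangle$, with norm $|\cdot|_w$. The family $F_\theta=\langle\theta-\theta_*,G_\theta\rangle_w$ is $V$-Lipschitz because $\Theta$ is bounded. The weighted sum of the three lines above is

$$\pi(F_\theta)\le-|\theta-\theta_*|^2\le-c|\theta-\theta_*|_w^2,\qquad c=1/\max_iw_i.\tag{5.2}$$

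*The recursion.* The projection $p$ fixes $\theta_*$ and is $1$-Lipschitz on each factor, so

$$|\theta_{n+1}-\theta_*|_w\le|\theta_n-\theta_*+\gamma_nH_{n+1}|_w.$$

Let $u_n=\mathbb E|\theta_n-\theta_*|_w^2$. Square and take expectations. Then use (5.1), (5.2), (A3), and (4.1) with $Z_n=1$. For $n\ge1$ this gives

$$u_{n+1}\le u_n+2\gamma_n\mathbb EF_{\theta_n}(X_n)+C\gamma_n^2\le u_n-2c\gamma_nu_n+C_3n^{-2\lambda}.$$

The nonnegative sequence $u_n+C_3\sum_{i\ge n}i^{-2\lambda}$ therefore decreases by at least $2c\gamma_nu_n$ at step $n$. It follows that $(u_n)$ converges and that $\sum\gamma_nu_n<\infty$. Since $\sum\gamma_n=\infty$, the limit is $0$. As $\Lambda_n-\Lambda_\pi=\Gamma_n-\Sigma_\pi$, this proves (ii). ■

## 6 Proofs of the Technical Results

The proposed increment is Gaussian. Uniformly in $(x,\theta)$, its mean $\xi$ is bounded and the eigenvalues of its covariance are bounded away from $0$ and $\infty$. Since

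$$\tfrac12|z|^2-|\xi|^2\le|z-\xi|^2\le2|z|^2+2|\xi|^2,$$

there are functions $g_\pm(z)=c_\pm e^{-b_\pm|z|^2}$, with $b_\pm,c_\pm>0$, such that $g_-(z)\le q_\theta(x,x+z)\le g_+(z)$ for all $x,z,\theta$. They are even, so they also bound $q_\theta(x+z,x)$. By (2.1),

$$(1\wedge r_x(z))\,g_-(z)\le k_\theta(x,z)\le(1\wedge r_x(z))\,g_+(z).\tag{6.1}$$

### 6.1 Proof of Proposition 2.1

(i) Let $\phi(u)=\min(e^{-\beta u},e^{(1-\beta)u})$. This function is at most $1$ and is integrable on $\mathbb R$. By (2.2) and (6.1),

$$\frac{P_\theta V_\beta(x)}{V_\beta(x)}-1=\int(r_x^{-\beta}-1)\,k_\theta(x,z)\,dz\le\int\phi(\log r_x)\,g_+\,dz-\int_{\{r_x\ge1\}}g_-\,dz.\tag{6.2}$$

The right side does not depend on $\theta$. We show that, for large $|x|$, its first integral is small and its second is bounded below.

By (A1), $|\nabla\log\pi(y)|\to\infty$ as $|y|\to\infty$, and there is $\eta\in(0,1)$ such that

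$$\hat y\cdot\nabla\log\pi(y)\le-3\eta|\nabla\log\pi(y)|\qquad\text{for large }|y|.$$

Since $g_-$ is radial, $c_0=\int_{B(e,\eta)}g_-\in(0,1]$ is the same for all unit vectors $e$. Choose $R\ge2$ with $\int_{|z|>R}g_+\le c_0/2$. Put $m(x)=\min_{|z|\le R}|\nabla\log\pi(x+z)|$, which tends to infinity with $|x|$.

For large $|x|$, every $y\in B(x,R)$ satisfies $|\hat y-\hat x|\le\eta$. Any $v\in B(\hat x,\eta)$ is then within $2\eta$ of $\hat y$, and so

$$v\cdot\nabla_z\log r_x(z)\le-\eta\,m(x)<0\qquad\text{for }|z|\le R,\ v\in B(\hat x,\eta).\tag{6.3}$$

We use (6.3) twice.

First, $t\mapsto\log r_x(-tv)$ vanishes at $0$ and increases on $[0,1]$, because $|v|\le R$. Thus $r_x\ge1$ on $B(-\hat x,\eta)$, and the last integral in (6.2) is at least $c_0$.

Second, along each chord of $B(0,R)$ in the direction $\hat x$, the function $\log r_x$ has slope at most $-\eta m(x)$. The substitution $u=\log r_x$ bounds the integral of $\phi(\log r_x)$ over the chord by $(\eta m(x))^{-1}\int_{\mathbb R}\phi$. By Fubini's theorem,

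$$\int\phi(\log r_x)\,g_+\,dz\le\frac{g_+(0)(2R)^{d-1}}{\eta\,m(x)}\int_{\mathbb R}\phi+\frac{c_0}2.$$

The right side of (6.2) is therefore at most $-c_0/4$ outside some ball. Inside that ball it is at most $\int g_+$, and $V_\beta$ is bounded. This proves (i) with $\kappa=1-c_0/4$.

(ii) We have $P_\theta(x,dy)\ge k_\theta(x,y-x)\,dy$. The lower bound in (6.1) is positive, continuous in $(x,z)$ and independent of $\theta$. Hence $k_\theta(x,y-x)$ is bounded away from $0$ for $x\in J$, $|y|\le1$ and $\theta\in\Theta$. ■

### 6.2 Proof of Proposition 2.2

The function $\log q_\theta(x,x+z)$ is a quadratic polynomial in $z$ whose coefficients are smooth functions of $(\theta,D(x))$. Since $\Theta$ is compact and convex and $D$ is bounded, it is Lipschitz in $\theta$ with constant $C(1+|z|^2)$. Replacing $(x,z)$ by $(x+z,-z)$ gives the same for $\log q_\theta(x+z,x)$.

Adding $\log r_x(z)$ and taking a minimum preserve this constant, so by (2.1) it also serves for $\log k_\theta(x,z)$. The inequality $|s-t|\le\max(s,t)|\log s-\log t|$ and (6.1) now give

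$$|k_\theta(x,z)-k_{\theta'}(x,z)|\le C|\theta-\theta'|\,(1\wedge r_x(z))\,(1+|z|^2)\,g_+(z).\tag{6.4}$$

Integrating in $z$ proves the bound for $a_\theta$. If $|f|\le V$, then

$$(1\wedge r_x(z))\,|f(x+z)-f(x)|\le(1\wedge r_x(z))\big(r_x(z)^{-1/4}+1\big)V(x)\le2V(x).$$

Together with (2.2) and (6.4), this proves the bound for $P_\theta f$. ■
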